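\documentclass[reqno, a4paper, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{epigraph}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator\supp{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Perfect Secrecy in Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice observes a changing state and Bob's side-information, which may be correlated with it. Speaking only in public, she must get a message to Bob at every date, without delay, while all she says remains exactly independent of the states. All alphabets are finite. For an exogenous state, a dynamic column sum gives the length of the initial key needed for Bob never to err in $T$ dates, up to an additive $O(\log T)$. For a stationary ergodic process that is Markov or has an exogenous state, and whose side-information has positive entropy rate given the state, one entropy inequality is necessary and sufficient for Bob's error frequency to vanish with no initial key. When it is strict, he need only err finitely often. In stationary irreducible Markov environments with such noise, perfectly secret advice has exactly the long-run value of dynamic rational inattention, with the noise as the attention budget.
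\end{abstract}

\maketitle

\begin{epigraphs}
\qitem{Now, \emph{here}, you see, it takes all the running \emph{you} can do, to keep in the same place.}{Lewis Carroll}
\end{epigraphs}

\section{Introduction}
Alice advises Bob over time, and can only speak in public. Each date $t$ brings a state $X_t$, side-information $Y_t$, and a message $W_t$, all with finitely many values. The message might be the state itself, or a recommended action. Alice sees all three, and Bob sees only $Y_t$. She makes an announcement $Z_t$, from which he must recover $W_t$ on the spot. Eve hears every announcement and must learn nothing about the sequence of states. This is \textit{perfect secrecy} in the sense of \citet{shannon}.

\citet{cfg25} solve this problem when there is one date and $W=X$: a solution exists exactly when $\sum_x P(y\mid x)\le 1$ for every $y$. Their construction uses up the side-information, as $X$ and $Z$ together determine $Y$. In a lasting relationship, Alice must save what she does not need today for messages she has not yet seen. We ask how long, and how much, she can go on speaking.

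We give two answers. The first concerns a Bob who may never err. Let Alice and Bob start with a uniform secret key, the \textit{seed}, which takes $K$ values. Define the \textit{dynamic column sums}
\begin{equation}\label{eq:C}
C_t=\max_{y_1}\sum_{w_1}\ \max_{y_2}\sum_{w_2}\ \cdots\ \max_{y_t}\sum_{w_t}\ \max_{x^t\in\supp X^t} P(y^t,w^t\mid x^t),
\end{equation}
where superscripts denote histories. Alice needs $K\ge C_t$ at every date. If the state is exogenous, meaning that past messages and side-information do not help predict it given its own past, this condition is also sufficient up to a factor polynomial in the horizon (Theorem~\ref{thm:sure}). No stationarity is required.

The second answer concerns the long run, and uses no seed. Suppose the process is stationary and ergodic, and is either Markov or has an exogenous state. Suppose also that $Y$ has positive entropy rate given $X$. Then Bob's error frequency can be driven to zero \textit{if and only if}
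\[
\lim_{t\to\infty} H(W_t\mid Y^t,W^{t-1})\ \le\ \lim_{t\to\infty}\tfrac1t H(Y^t,W^t\mid X^t).
\]
When the inequality is strict, Alice can ensure that he almost surely makes a last mistake (Theorem~\ref{thm:long}). Secrecy remains exact and there is no delay. It follows that, in stationary irreducible Markov environments with noisy side-information, a secretly advised Bob does exactly as well in the long run as a rationally inattentive one. His attention budget is the entropy rate of the noise (Theorem~\ref{thm:ri}).

Necessity comes from letting Eve impersonate Bob. She can invent side-information, decode Alice's announcement with it, and choose her next invention in light of the result. This accounts for the alternation of maxima and sums in \eqref{eq:C}. If $C_t>K$, the messages she decodes must be correlated with the state. The entropy condition is an average-case counterpart of this bound.

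For sufficiency, Alice announces at each date a random table that assigns a message to every possible \textit{history} of side-information. A table with independent entries is nearly secret. A max-flow argument makes it exactly secret, while raising no likelihood by more than a factor $1+\eps$. That cap is the crux. It leaves the unused part of Bob's history almost intact as a key, so that the losses from infinitely many dates multiply to less than two. When the key runs low, Alice stops encoding for a while but keeps announcing tables, and Eve sees the same distribution of tables in every state.

With one date and $W=X$, the sum \eqref{eq:C} is the column sum of \citet{cfg25}. A revision of that paper \citep{cfg26} describes what can be conveyed at a single date in terms of mixtures of lookup tables, and raises the issue of preserving $Y$ for later use. With one date and a general message, $C_1\le1$ is the instrumental inequality of \citet{pearl}: read $X$ as the instrument, $Y$ as the treatment, $W$ as the outcome and $Z$ as the confounder. It is known not to be sufficient \citep{bonet}. For i.i.d.\ data, our entropy condition is the entropic instrumental inequality of \citet{chaves}, known there as a necessary condition.

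The closest work in information theory either assumes a key independent of the state, or allows delay and leakage. \citet{ho} measure how much of an independent key a perfectly secret transmission consumes. \citet{kaspi} study zero-delay encryption of memoryless sources with fresh uniform key bits. \citet{tyagi} allow correlated i.i.d.\ observations, with long blocks and vanishing leakage; for $W=X$ their criterion gives the threshold $H(X)=H(Y)$. The sum $\sum_w\max_xP(w\mid x)$ governs exact channel simulation in \citet{cubitt}. Among our tools, random tables go back to \citet{slepian}, and their approximate secrecy is a form of the soft covering of \citet{wyner}. Sums like \eqref{eq:C}, and the forecasts we derive from them, come from minimax prediction \citep{shtarkov,liu}.

Economic models routinely treat public and private channels as different technologies. \citet{kuwahara} show that the distinction disappears in static finite-action games when the designer knows the players' types, and these are atomless with a joint density. Such types are inexhaustible keys. When side-information arrives a little at a time, secrecy is instead a scarce and renewable resource. For a single receiver, our results measure its supply.

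\section{The Theorems}
Dates are $t=1,\dots,T$, where $T\le\infty$. We are given a process $(X_t,Y_t,W_t)$ with law $P$ and values in a finite set $\mathcal X\times\mathcal Y\times\mathcal W$. We write $X_i^j=(X_i,\dots,X_j)$, $X^t=X_1^t$ and $W_A=(W_i)_{i\in A}$. Alice's data at date $t$ are $D_t=(X^t,Y^t,W^t)$. An expression such as $P(Y^t\mid X^t)$ denotes a probability evaluated at the realized values. Logarithms are natural.

Alice and Bob both know the seed $S\in\{1,\dots,K\}$; having \textit{no seed} means $K=1$. A \textit{scheme} is a joint distribution $Q$ of the seed, the process, and finitely-supported announcements $Z_1,Z_2,\dots$. We ask three things of it.

\begin{definition}
A scheme is \textbf{consistent} if the process has law $P$, the seed is uniform and independent of it, and each $Z^t$ is independent of the future of the process conditional on $(S,D_t)$.
\end{definition}

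Alice may randomize, but she cannot use what she has not yet seen.

\begin{definition}
A scheme is \textbf{informative} if there are guesses $\hat W_t$, each a function of $(S,Y^t,Z^t)$, with $\hat W_t=W_t$ almost surely for all $t$. It is \textbf{informative in the long run} if there are such functions with $\frac1t\#\{i\le t:\hat W_i\ne W_i\}\to0$ almost surely.
\end{definition}

In both cases Bob must make his guess at date $t$, and cannot revise it.

\begin{definition}
A scheme is \textbf{perfectly secret} if $Z^t$ and $X^t$ are independent for all $t$.
\end{definition}

Equivalently, the whole sequence of announcements is independent of the whole sequence of states.

We call the state \textit{exogenous} if, for all $t$, $X_{t+1}$ is independent of $(Y^t,W^t)$ conditional on $X^t$. This holds for any state process if the pairs $(Y_t,W_t)$ are drawn independently given their states. It also holds if the state follows a Markov chain on its own and $(Y_t,W_t)$ depends on the past in any way. We call the process \textit{Markov} if $(X_t,Y_t,W_t)$ is a Markov chain of some finite order. That case allows side-information and messages to predict future states.

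Our first theorem involves the polynomial overhead
\[
\lambda(t,k)=10^4\,t^4\ln(32\,t^2k).
\]

\begin{theorem}\label{thm:sure}
Suppose the state is exogenous. A consistent, informative and perfectly secret scheme exists only if $K\ge\sup_{t\le T}C_t$. One exists if
\[
K\ \ge\ \sum_{t\le T}\lambda(t,\#\supp X^t)\,C_t .
\]
In particular, for $2\le T<\infty$ the smallest feasible $K$ satisfies
\[
\ln K=\ln\max\{1,C_1,\dots,C_T\}+O(\ln T),
\]
with an implied constant that depends only on $\#\mathcal X$.
\end{theorem}

For a stationary process, define
\[
\alpha=\lim_t H(W_t\mid Y^t,W^{t-1}),\qquad
\beta=\lim_t\tfrac1tH(Y^t,W^t\mid X^t),\qquad
\gamma=\lim_t\tfrac1tH(Y^t\mid X^t).
\]
The first sequence is decreasing, and the other two limits are differences of entropy rates. Here $\alpha$ is what Bob must be told at each date. The rate $\beta$ is what he ends up knowing beyond the state, and $\gamma$ is the noise in his side-information.

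\begin{theorem}\label{thm:long}
Let $T=\infty$, and let the process be stationary and ergodic with $\gamma>0$. Suppose the state is exogenous or the process is Markov. There exists a scheme with no seed that is consistent, informative in the long run and perfectly secret if and only if
\[
\alpha\le\beta .
\]
If $\alpha<\beta$, the scheme can be chosen so that Bob almost surely errs only finitely often.
\end{theorem}

Both constructions rest on two lemmas. The first handles a single date. In it, $r$ is what Bob knows privately, $\xi$ is what must be hidden, and $*$ is the event that Alice does not try to encode. A \textit{table} is a function $f:\mathcal R\to\mathcal W$. We read $0/0$ as $0$.

\begin{lemma}\label{lem:table}
Let $0<\eps\le\frac14$, $k\ge1$ and $\delta=\eps^2/(300\ln(8k/\eps))$. Let $\mathcal R$ be finite, and let $q_r$ be a distribution on $\mathcal W$ for each $r\in\mathcal R$. Let $(p_\xi)$ be a family of at most $k$ distributions on $(\mathcal R\times\mathcal W)\cup\{*\}$ such that
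\[
p_\xi(r,w)\le\delta\,q_r(w)\quad\text{for all }\xi,r,w.
\]
Then there are a distribution $\pi$ on tables and, for each $\xi$, a joint distribution $\mu_\xi$ with marginals $p_\xi$ and $\pi$, such that
\begin{equation}\label{eq:cap}
\begin{aligned}
\mu_\xi\big((r,w),f\big)&\le(1+\eps)\,p_\xi(r,w)\,\pi(f)\,\one\{f(r)=w\}/q_r(w),\\
\mu_\xi(*,f)&\le(1+\eps)\,p_\xi(*)\,\pi(f).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We first remove $*$. Fix $w_0\in\mathcal W$ and add $n\ge1/\delta$ new elements $r$ to $\mathcal R$, each with $q_r(w_0)=1$ and $p_\xi(r,w_0)=p_\xi(*)/n$. The tables drawn below equal $w_0$ on the new elements. Summing the first line of \eqref{eq:cap} over those elements therefore gives the second. So we may assume $p_\xi(*)=0$.

Let $\nu$ be the law of a table with independent entries $f(r)\sim q_r$. For $E\subseteq\mathcal R\times\mathcal W$ put
\[
M_\xi(E)=\sum_{(r,w)\in E}\frac{p_\xi(r,w)}{q_r(w)}\,\one\{f(r)=w\}.
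\]
For any set $B$ of tables,
\begin{equation}\label{eq:bias}
\E_\nu\big[M_\xi(E)\one_B\big]=\sum_{(r,w)\in E}p_\xi(r,w)\,\nu\big(B\mid f(r)=w\big).
\end{equation}
Under $\nu$, $M_\xi(E)$ is a sum over $r$ of independent terms in $[0,\delta]$. Its mean is $p_\xi(E)\le1$, so its variance is at most $\delta$. By Bernstein's inequality, it deviates from its mean by $a\le1$ or more, in a given direction, with probability at most $e^{-a^2/(3\delta)}$. At $a=\eps/10$ this bound is $\theta:=\eps/(8k)$. Resetting one entry of $f$ moves the sum by at most $\delta\le\eps/10$. Hence, under $\nu$ and under every $\nu(\,\cdot\mid f(r)=w)$,
\begin{equation}\label{eq:tail}
\Pr\big(M_\xi(E)>p_\xi(E)+\eps/5\big)\le\theta
\quad\text{and}\quad
\Pr\big(M_\xi(E)<p_\xi(E)-\eps/5\big)\le\theta .
\end{equation}
Note that $(k+1)\theta\le\eps/4$.

Let $G$ be the set of tables with $M_\xi(\mathcal R\times\mathcal W)\ge1-\eps/5$ for all $\xi$. Then $\nu(G)\ge1-k\theta$, and we set $\pi=\nu(\,\cdot\mid G)$.

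Now fix $\xi$ and drop it from the notation. Form a network in which the source feeds each pair $(r,w)$ with capacity $p(r,w)$, each pair feeds each table with the capacity in \eqref{eq:cap}, and each table feeds the sink with capacity $\pi(f)$. A flow of value one is the required $\mu$. A cut that leaves the set $E$ of pairs on the source's side has capacity at least $1-p(E)+\E_\pi\min\{1,(1+\eps)M(E)\}$. By the max-flow min-cut theorem, it is enough to show that for every $E$,
\begin{equation}\label{eq:cut}
\E_\pi\min\{1,(1+\eps)M(E)\}\ \ge\ p(E).
\end{equation}

Suppose $p(E)\le\frac12$, and let $B=\{M(E)\le\frac35\}$. On $B$ the minimum is $(1+\eps)M(E)$. By \eqref{eq:bias} and \eqref{eq:tail}, the left side of \eqref{eq:cut} is at least
\[
(1+\eps)\,\E_\nu\big[M(E)\one_{G\cap B}\big]\ \ge\ (1+\eps)\big(1-(k+1)\theta\big)\,p(E)\ \ge\ p(E).
\]

Suppose instead $p(E)>\frac12$, and write $M'=M(E^c)$. On $G$ we have $M(E)\ge1-\eps/5-M'$. Also $(1+\eps)(1-\eps/5)\ge1+3\eps/4$. Thus, on $G$,
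\[
\big(1-(1+\eps)M(E)\big)^+\le\big((1+\eps)M'-\tfrac{3\eps}4\big)^+
\le\big(1-\tfrac\eps4\big)M'+M'\,\one\{M'>\tfrac35\}.
\]
Applying \eqref{eq:bias} and \eqref{eq:tail} to $E^c$ gives
\[
\E_\pi\big(1-(1+\eps)M(E)\big)^+\le\frac{1-\eps/4+\theta}{1-k\theta}\;p(E^c)\le p(E^c),
\]
which is \eqref{eq:cut}.
\end{proof}

The second lemma chains the dates together. It takes three inputs.

A \textit{summary} is a sequence $\Xi_t$ of functions of $D_t$ such that $\Xi_t$ determines $X^t$, and $\Xi_{t+1}$ is independent of $D_t$ conditional on $\Xi_t$. If the state is exogenous, $\Xi_t=X^t$ is a summary. If the process is Markov of order $\ell$, so is $X^t$ together with the last $\min\{\ell,t\}$ pairs $(Y_i,W_i)$. We write $\lambda_t=\lambda(t,\#\supp\Xi_t)$.

The second input is a partition of the dates into consecutive \textit{blocks}. A \textit{pattern} for date $t$ is a set $A\subseteq\{1,\dots,t\}$ that contains $t$ and meets each block in a possibly empty initial segment. Let $N_t$ be the number of patterns for date $t$.

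A \textit{forecast} is a family of distributions $q_t(\,\cdot\mid y^t,w^{t-1})$ on $\mathcal W$ that depend on past messages only through those in the block of $t$. We abbreviate $q_t=q_t(W_t\mid Y^t,W^{t-1})$ and require $q_t>0$ almost surely.

Given these inputs, the \textit{exposure} of a pattern $A$ for date $t$ is
\[
\rho_t(A)=\frac{P(Y^t,W_A\mid\Xi_t)}{\prod_{i\in A}q_i}.
\]
It is a function of $(\Xi_t,Y^t,W_A)$. Starting from $A_0=\varnothing$, call date $t$ \textit{live} if $A_{t-1}\cup\{t\}$ is a pattern and
\begin{equation}\label{eq:live}
\lambda_tN_t\,\rho_t(A_{t-1}\cup\{t\})\le K .
\end{equation}
Let $A_t$ be the set of live dates up to $t$. It is a function of $D_t$.

\begin{lemma}\label{lem:chain}
For any summary, blocks and forecast, there is a consistent and perfectly secret scheme under which Bob almost surely guesses right at every live date.
\end{lemma}

\begin{proof}
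The announcement $Z_t$ will be a table on $\{1,\dots,K\}\times\mathcal Y^t$, and Bob will guess $Z_t(S,Y^t)$. It will be drawn from a kernel given $(S,D_t,Z^{t-1})$, so the scheme is consistent. Let $\eps_t=1/(4t^2)$ and $\Gamma_t=\prod_{i\le t}(1+\eps_i)<2$. We construct the kernels inductively so that $Z^t$ is independent of $\Xi_t$ and, for all $(s,d_t)$ of positive probability,
\begin{equation}\label{eq:inv}
Q(z^t\mid s,d_t)\ \le\ \Gamma_t\,Q(z^t)\prod_{i\in A_t}\frac{\one\{z_i(s,y^i)=w_i\}}{q_i}.
\end{equation}
The independence gives perfect secrecy, and \eqref{eq:inv} makes Bob right at live dates. Both are vacuous at $t=0$.

Suppose they hold at $t-1$. Then $Z^{t-1}$ is independent of $\Xi_t$. Indeed, by consistency and the definition of a summary, the law of $\Xi_t$ given $(D_{t-1},Z^{t-1})$ depends only on $\Xi_{t-1}$, which is independent of $Z^{t-1}$.

Fix $z^{t-1}$ of positive probability. For $r=(s,y^t)$, let $\hat w_i=z_i(s,y^i)$ be Bob's past guesses, and put $\bar q_r=q_t(\,\cdot\mid y^t,\hat w^{t-1})$. Let $O$ equal $((S,Y^t),W_t)$ if date $t$ is live, and $*$ otherwise. Let $p_\xi$ be the law of $O$ given $\Xi_t=\xi$ and $z^{t-1}$. By Bayes' rule, consistency, and the independence just shown,
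\[
Q(s,d_t\mid\xi,z^{t-1})=\frac{P(d_t\mid\xi)}{K}\cdot\frac{Q(z^{t-1}\mid s,d_{t-1})}{Q(z^{t-1})}.
\]
We obtain $p_\xi(r,w)$ by summing this over the $d_t$ that have side-information $y^t$, last message $w$, and date $t$ live.

Consider the terms in which $A_t$ is a given pattern $A$. By \eqref{eq:inv}, a term vanishes unless $w_i=\hat w_i$ for all $i\in A\setminus\{t\}$. The nonzero terms thus share the same $w_A$, the same $q_i$ for $i\in A$, and the same $\rho_t(A)$; and they have $q_t=\bar q_r(w)$. If there are any, then by \eqref{eq:inv} and \eqref{eq:live} their sum is at most
\[
\frac2K\cdot\frac{P(y^t,w_A\mid\xi)}{\prod_{i\in A\setminus\{t\}}q_i}
=\frac2K\,\rho_t(A)\,\bar q_r(w)\le\frac{2\,\bar q_r(w)}{\lambda_tN_t}.
\]
Summing over patterns gives $p_\xi(r,w)\le2\bar q_r(w)/\lambda_t$.

The number $2/\lambda_t$ is at most the $\delta$ of Lemma~\ref{lem:table} for $\eps=\eps_t$ and $k=\#\supp\Xi_t$. Apply that lemma to $(\bar q_r)$ and $(p_\xi)$, and let Alice draw $Z_t$ from $\mu_{\Xi_t}(\,\cdot\mid O)$. Given $z^{t-1}$ and any $\xi$, the table $Z_t$ has law $\pi$. So $Z^t$ is independent of $\Xi_t$, and $Q(z^t)=Q(z^{t-1})\pi(z_t)$. By \eqref{eq:cap}, Alice draws $z_t$ with probability at most $(1+\eps_t)\pi(z_t)\one\{z_t(s,y^t)=w_t\}/q_t$ at a live date, and at most $(1+\eps_t)\pi(z_t)$ otherwise. Multiplying by \eqref{eq:inv} at $t-1$ gives \eqref{eq:inv} at $t$.
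\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sure}]
{\bf(Necessity)}. Fix $t$, and choose maximizers $y_1$, $y_2(w_1)$, \dots, $y_t(w^{t-1})$ and $x^t(w^t)$ in \eqref{eq:C}. Write $y^t(w^t)$ for the resulting history of side-information. Let Eve run Bob's guessing rule on $Z^t$ with seed $1$. At date $i$ she supplies the side-information $y_i(\tilde W^{i-1})$ and calls the resulting guess $\tilde W_i$. Then $\tilde W^t$ is a function of $Z^t$.

On the event $\{S=1,\,Y^t=y^t(w^t),\,W^t=w^t\}$, informativeness and induction on $i$ show that Eve's inputs coincide with Bob's, and so $\tilde W^t=w^t$ almost surely. Hence
\[
\begin{aligned}
\frac{C_t}{K}&=\sum_{w^t}Q\big(S=1,\,Y^t=y^t(w^t),\,W^t=w^t\mid X^t=x^t(w^t)\big)&&\text{(consistency)}\\
&\le\sum_{w^t}Q\big(\tilde W^t=w^t\mid X^t=x^t(w^t)\big)&&\text{(informativeness)}\\
&=\sum_{w^t}Q\big(\tilde W^t=w^t\big)=1&&\text{(perfect secrecy).}
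\end{aligned}
\]

{\bf(Sufficiency)}. Take $\Xi_t=X^t$ and a single block, so that $N_t=1$. For each date $n$, define by backward induction
\[
V^n_n(y^n,w^n)=\max_{x^n}P(y^n,w^n\mid x^n),\qquad
V^n_{t-1}(y^{t-1},w^{t-1})=\max_{y_t}\sum_{w_t}V^n_t(y^t,w^t),
\]
so that $V^n_0=C_n$. Let $U_t=\sum_n\lambda_nV^n_t$, the sum running over dates $n\ge t$. By hypothesis $U_0\le K$. By construction, for every $y_t$,
\[
\sum_{w_t}U_t(y^t,w^t)\le U_{t-1}(y^{t-1},w^{t-1}).
\]
Let $q_t(\,\cdot\mid y^t,w^{t-1})$ be proportional to $U_t(y^t,(w^{t-1},\cdot\,))$, or uniform if the latter is identically zero. Then $U_t\le q_tU_{t-1}$, and therefore
\[
\lambda_tP(Y^t,W^t\mid X^t)\le U_t(Y^t,W^t)\le K\prod_{i\le t}q_i .
\]
So $q_t>0$ almost surely, and by induction every date is live. Lemma~\ref{lem:chain} supplies the scheme. The last claim of the theorem follows from $\#\supp X^t\le(\#\mathcal X)^t$, which gives $\lambda_t=O(t^5)$.
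\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
{\bf(Necessity)}. Under any perfectly secret scheme,
\[
\begin{aligned}
I(X^t;Y^t,W^t)&\le I(X^t;Y^t,W^t\mid Z^t)&&\text{(perfect secrecy)}\\
&\le H(Y^t,W^t\mid Z^t)\\
&\le\sum_{i\le t}H(Y_i\mid Y^{i-1},W^{i-1})+\sum_{i\le t}H(W_i\mid Y^i,Z^i)&&\text{(chain rule).}
\end{aligned}
\]
Subtracting both sides from $H(Y^t,W^t)$ yields
\begin{equation}\label{eq:converse}
\sum_{i\le t}H(W_i\mid Y^i,W^{i-1})\le H(Y^t,W^t\mid X^t)+\sum_{i\le t}H(W_i\mid Y^i,Z^i).
\end{equation}
If the scheme has no seed and is informative in the long run, the average of the error probabilities tends to zero. By Fano's inequality the last sum is then $o(t)$. Dividing by $t$ gives $\alpha\le\beta$.

{\bf(Sufficiency)}. Take $K=1$ and whichever of the two summaries above applies. Let the blocks be $\{(j-1)^2+1,\dots,j^2\}$ for $j\ge1$. The first $t$ dates meet $b_t=\lceil\sqrt t\,\rceil$ blocks, each shorter than $2b_t$. So $N_t\le(2b_t)^{b_t}$, and $\ln(\lambda_tN_t)=o(t)$. We will choose a forecast such that, almost surely and uniformly over patterns $A$ for date $t$,
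\begin{equation}\label{eq:drift}
\ln\rho_t(A)\le-(\beta-\alpha)\,\#A-\gamma\,(t-\#A)+o(t).
\end{equation}
All the $o(t)$ terms below hold in this same sense. For the analysis, extend the process to a two-sided stationary one.

\textit{Averages along patterns.} Let $\phi_i$ be a fixed, almost surely bounded function of a finite window of the process around date $i$. Then, uniformly over sets $B\subseteq\{1,\dots,t\}$ made of at most $b_t$ intervals,
\begin{equation}\label{eq:erg}
\sum_{i\in B}\phi_i=\#B\cdot\E\phi_1+o(t).
\end{equation}
To see this, assume $\E\phi_1=0$ and let $\psi_i=(\phi_i+\dots+\phi_{i+L-1})/L$. Replacing $\phi$ by $\psi$ changes the sum over an interval by at most $2L\|\phi\|_\infty$. Hence
\[
\Big|\sum_{i\in B}\phi_i\Big|\le2Lb_t\|\phi\|_\infty+\sum_{i\le t}|\psi_i|.
\]
By the ergodic theorem, the right side divided by $t$ converges almost surely to $\E|\psi_1|$, and $\E|\psi_1|\to0$ as $L\to\infty$. This proves \eqref{eq:erg}. It applies both to a pattern $A$ and to its complement $A^c=\{1,\dots,t\}\setminus A$.

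\textit{The denominator of $\rho_t$.} For $m\ge1$, let $q^m_i$ be the conditional distribution of $W_i$ given $(Y_{i-m}^i,W_{i-m}^{i-1})$. Replace it by the uniform distribution if $i-m$ lies outside the block of $i$, or if the conditioning event is null. In the block that starts at date $a$, define the forecast by
\[
\prod_{i=a}^tq_i=\sum_{m\ge1}2^{-m}\prod_{i=a}^tq_i^m .
\]
Each $q_t(\,\cdot\mid y^t,w^{t-1})$ so defined is a strictly positive distribution that depends only on the current block. Keep only the $m$-th term in each block, and apply \eqref{eq:erg}, noting that at most $mb_t$ dates are affected by the replacement. We get
\[
-\sum_{i\in A}\ln q_i\le mb_t\ln2-\sum_{i\in A}\ln q^m_i=\#A\cdot H(W_{m+1}\mid Y^{m+1},W^m)+o(t).
\]
As this holds for every $m$,
\begin{equation}\label{eq:den}
-\sum_{i\in A}\ln q_i\le\alpha\,\#A+o(t).
\end{equation}

\textit{The numerator of $\rho_t$.} Since $\Xi_t$ determines $X^t$,
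\begin{equation}\label{eq:num}
P(Y^t,W_A\mid\Xi_t)\le\frac{P(Y^t,W^t\mid X^t)}{P(\Xi_t\mid X^t)\;P(W_{A^c}\mid X^t,Y^t,W_A)} .
\end{equation}
The Shannon--McMillan--Breiman theorem states that $-\frac1t$ times the log-probability of the first $t$ symbols of a finite-valued stationary ergodic process converges almost surely to its entropy rate \citep[Section 16.8]{cover}. Applied to the whole process and to the state, it gives $\ln P(Y^t,W^t\mid X^t)=-\beta t+o(t)$.

Given $X^t$, the summary takes boundedly many values, so $\E[1/P(\Xi_t\mid X^t)]$ is bounded. By Markov's inequality and the Borel--Cantelli lemma, $P(\Xi_t\mid X^t)\ge t^{-2}$ for all large $t$.

For the remaining factor, fix $m$ and let
\[
g_i=P\big(W_i\mid W_{i-m}^{i-1},X_{i-m}^{i+m},Y_{i-m}^{i+m}\big).
\]
Replace it by $1/\#\mathcal W$ if $i\le m$, if $i>t-m$, or if the conditioning event is null. For fixed $(x^t,y^t,w_A)$, the product $\prod_{i\in A^c}g_i$ sums to one over $w_{A^c}$, as one sees by summing out the latest date first. Hence the ratio $\prod_{i\in A^c}g_i\big/P(W_{A^c}\mid X^t,Y^t,W_A)$ has expectation at most one. By Markov's inequality and Borel--Cantelli, for all large $t$ it is at most $t^2N_t$ for every pattern. With \eqref{eq:erg}, this gives
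\[
-\ln P(W_{A^c}\mid X^t,Y^t,W_A)\le(t-\#A)\,H\big(W_0\mid W_{-m}^{-1},X_{-m}^m,Y_{-m}^m\big)+o(t).
\]
The entropy on the right is at most each of the $m$ terms in the chain-rule expansion of $H(W^m\mid X^m,Y^m)$. So it is at most $\frac1mH(W^m\mid X^m,Y^m)$, which tends to $\beta-\gamma$. As $m$ is arbitrary, \eqref{eq:num} yields
\[
\ln P(Y^t,W_A\mid\Xi_t)\le-\beta t+(\beta-\gamma)(t-\#A)+o(t).
\]
Adding \eqref{eq:den} proves \eqref{eq:drift}.

\textit{Counting errors.} Use the scheme of Lemma~\ref{lem:chain}, and let $J_t$ be the number of dates up to $t$ that are not live. Call $t$ a \textit{failure} if it is the first such date in its block. At a failure, $A=A_{t-1}\cup\{t\}$ is a pattern that violates \eqref{eq:live}, and $t-\#A=J_{t-1}$. So \eqref{eq:drift} gives
\[
(\beta-\alpha)(t-J_{t-1})+\gamma J_{t-1}\le o(t)\qquad\text{at every failure }t.
\]
If $\alpha<\beta$, the left side is at least $t\min\{\beta-\alpha,\gamma\}$. There are then finitely many failures, and so finitely many errors. If $\alpha=\beta$, we get $J_{t-1}=o(t)$ at failures. When $t$ is the last failure up to date $n$, we have $J_n\le J_{t-1}+2b_n$. Hence $J_n=o(n)$, and Bob's error frequency tends to zero.
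\end{proof}

Theorem~\ref{thm:sure} yields a threshold for a Bob who never errs. With an exogenous state, a finite seed lasts forever if $\limsup_tC_t^{1/t}<1$, and none does if $\limsup_tC_t^{1/t}>1$. For i.i.d.\ data, $C_t=C_1^t$. So the strict form of Pearl's inequality is enough to sustain error-free secrecy forever from a finite seed.

The threshold is also explicit when the state is a stationary irreducible Markov chain, each $Y_t$ is drawn independently from $P(\,\cdot\mid X_t)$, and $W=X$. Let
\[
(Fv)(x)=\max_y\sum_{x':\,P(X_2=x'\mid X_1=x)>0}P(y\mid x')\,v(x'),
\]
so that $C_t=\max_y\sum_xP(y\mid x)(F^{t-1}\one)(x)$. Brouwer's theorem gives a nonzero $v\ge0$ with $Fv=\kappa v$, and irreducibility makes $v$ strictly positive. As $F$ is monotone and homogeneous, $C_t$ is within constant factors of $\kappa^t$. The threshold is $\kappa=1$, a weighted form of column-substochasticity.

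Some overhead in Theorem~\ref{thm:sure} is unavoidable, even when $W=X$. Let $X_1,Y_1,X_2,Y_2$ be independent and uniform on $2,3,3,2$ values respectively, so that $C_1=\frac23$ and $C_2=1$. With no seed, any first announcement assigns at most one value of $Y_1$ to one of the two states. After that state, two values of $Y_2$ must serve three values of $X_2$, and Eve can rule one out.

With one date and a general message, the logarithm in $\lambda$ is of the right order. Let $W$ be uniform on $n$ values, let $E$ be an independent uniform $n$-element subset of $\{1,\dots,2n\}$, let $Y$ be uniform on $E$, and let $X=(E,W)$. Then $C_1=1$. After any announcement, every state must remain possible. So, for each $w$, the values $y$ that decode to $w$ under some seed meet every $E$, and hence number at least $n+1$. This forces $2nK\ge n(n+1)$, and so $K>n/2\ge\frac14\ln\#\supp X$.\footnote{Exogeneity cannot simply be dropped from Theorem~\ref{thm:sure} either. Let $T=2$, let $Y_1$ be uniform on $n$ values, and let $W_1$ be an independent fair bit. Let $X_2$ equal $(Y_1,W_1)$ with probability $1/n$ and an independent uniform pair otherwise, all other variables being constant. Then $C_1,C_2\le3/n$, so $K=1$ meets the sufficient bound for large $n$. But if $Z_1$ is independent of $X_2$, it is independent of $(Y_1,W_1)$, and Bob learns nothing.}

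For i.i.d.\ data, the condition of Theorem~\ref{thm:long} reads $I(X;W\mid Y)\le H(Y\mid X)$. When $W=X$, it is Shannon's $H(X)\le H(Y)$. The two theorems can thus give very different verdicts. Let the state and the side-information be independent coins that land heads with probabilities $0.1$ and $0.2$, and let $W=X$. A Bob who may never err needs $\ln K=T\ln1.6+O(\ln T)$. A Bob who may err finitely often needs no seed at all.\footnote{The assumption $\gamma>0$ matters in Theorem~\ref{thm:long}. If $Y$ is constant and $W_t=X_t$ alternates between two values with a uniformly random phase, then $\alpha=\beta=0$. Yet Bob knows no more than Eve, and is wrong with probability at least one half at each date.}

Finally, we let the message be chosen. Only $(X_t,Y_t)$ is now given. At each date Bob takes an action $W_t\in\mathcal W$ as a function of $(Y^t,Z^t)$, and earns $u(X_t,W_t)$. The \textit{value of secret advice} is the supremum of $\limsup_n\frac1n\sum_{t\le n}\E u(X_t,W_t)$ over his strategies and over consistent, perfectly secret schemes with no seed.

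Compare this with a rationally inattentive agent \citep{sims,steiner}, who sees $Y$ for free and has no secrets to keep. An $n$-date \textit{policy} draws each $W_t$ from a kernel given $(X^t,Y^t,W^{t-1})$. Let $v_n$ be the supremum of the expected average payoff over $n$-date policies that respect the attention budget
\begin{equation}\label{eq:budget}
\frac1n\sum_{t\le n}I(X^t;W_t\mid Y^t,W^{t-1})\le\gamma .
\end{equation}

\begin{theorem}\label{thm:ri}
Let $(X_t,Y_t)$ be a stationary irreducible Markov chain with $\gamma>0$. Then the value of secret advice is $\sup_nv_n$.
\end{theorem}

\begin{proof}
{\bf(Upper bound)}. By consistency, Bob's first $n$ actions follow an $n$-date policy. Therefore
\[
H(Y^n,W^n\mid X^n)=H(Y^n\mid X^n)+\sum_{t\le n}H(W_t\mid X^t,Y^t,W^{t-1}).
\]
Inequality \eqref{eq:converse} did not use stationarity, and here its last sum is zero. So the sum in \eqref{eq:budget} is at most $H(Y^n\mid X^n)=\gamma n+o(n)$. Appending $o(n)$ dates with a constant action gives a policy that respects the budget, and changes the average payoff by $o(1)$.

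{\bf(Lower bound)}. Fix an $n$-date policy that satisfies \eqref{eq:budget}, and let $0<\eta<1$. Alice runs the policy repeatedly, with fresh randomness. After each run, with probability $\eta$, she inserts one date of rest with a constant action. Let $\Phi_t\in\{0,1,\dots,n\}$ be the position in the current run, with $0$ for rest. This is an irreducible aperiodic Markov chain, independent of $(X,Y)$. Its stationary law gives each nonzero position probability $1/(n+\eta)$. Alice starts it in that law and simulates the dates before $1$ given $(X_1,Y_1)$, which she can do by the Markov property.

Take $(\Phi_t,W_t)$ as the message. The resulting process is stationary and Markov of order $n$. It is ergodic, being a sliding-window function of an ergodic process and an independent mixing one. With the entropies inside the sums computed for a single run,
\[
\begin{aligned}
\alpha&\le H(\Phi_2\mid\Phi_1)+\frac1{n+\eta}\sum_{t\le n}H(W_t\mid Y^t,W^{t-1}),\\
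\beta-\gamma&=H(\Phi_2\mid\Phi_1)+\frac1{n+\eta}\sum_{t\le n}H(W_t\mid X^t,Y^t,W^{t-1}).
\end{aligned}
\]
The first line drops the conditioning on earlier runs. The second holds because Alice's randomness at each date is independent of her earlier randomness and of all of $(X,Y)$. Subtracting and using \eqref{eq:budget} gives $\alpha-\beta+\gamma\le n\gamma/(n+\eta)$, so $\alpha<\beta$. By Theorem~\ref{thm:long}, Bob can take the recommended action at all but finitely many dates. As $\eta\to0$, his long-run payoff tends to the average payoff of the policy.
\end{proof}

\section{Conclusion}
We asked how much can be said in secret, date by date, over a public channel, when the key is whatever the listener happens to observe. For an exogenous state, dynamic column sums give the length of the seed that rules out all errors, up to a logarithmic term. In the ergodic settings of Theorem~\ref{thm:long}, a single entropy inequality decides the long-run problem exactly. The attention budgets of economic theory, usually motivated by coding many decisions together, arise here with no delay at all, as the price of speaking in public.

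We have not settled whether a finite seed lasts forever when the growth rate of $C_t$ is exactly one. Our tables are exponentially large, and we rely on Alice seeing Bob's side-information without error. How much survives with short announcements, or with a less informed Alice, remains open.

\end{document}
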